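# Curvature Fragments Isometric Autoencoders: a $\beta^{2/5}$ Law, and How VAE Escapes It

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational autoencoder (VAE) has been interpreted as a rescaled isometric embedding that attains the rate-distortion bound. A curved manifold has no isometric chart, and it has been conjectured that the embedding therefore breaks into fragments as the KL weight $\beta$ decreases. This paper determines the cost of curvature. We assume a smooth positive density on a closed manifold of dimension $n\ge2$, a locally quadratic loss, and the population objective with arbitrary measurable encoders and decoders.

First, consider autoencoders with constant Gaussian latent noise, $n$ latents, and an unrestricted learned prior. As $\beta\to0$, their least excess over the rate-distortion bound is $\beta^{2/5}E|\mathrm{Rm}|^{2/5}$ nats up to factors depending only on $n$, where $\mathrm{Rm}\not\equiv0$ is the Riemann curvature tensor. Models attaining this order tear the curved part of the manifold at the scale $\beta^{1/10}$. The lower bound also holds for any fixed number of latents if the prior is factorized.

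Second, the vanilla VAE does better. Its least excess is $O(\beta^{2/5+\alpha_n})$ for some $\alpha_n>0$ in every dimension, and $O(\beta^{1/2}\log^4(1/\beta))$ on surfaces. Thus, on non-flat data and for small $\beta$, the optimal VAE is strictly better than every coordinatewise rescaled isometric autoencoder of the same width.

## 1 Introduction

VAE (Kingma & Welling, 2014) and $\beta$-VAE (Higgins et al., 2017) minimize a sum of a distortion and a rate. Many studies have asked which geometry this objective selects. Rolínek et al. (2019) showed that a diagonal posterior favors an orthogonal decoder Jacobian. Reizinger et al. (2022) established this effect for a fixed regular decoder in the small-noise limit. These results do not say how well the favored condition can be met on a given manifold.

Kato et al. (2020) argued that constant latent noise and a learned prior produce an isometric embedding, whose existence they base on Nash's theorem. Nakagawa et al. (2021) argued that VAE is the same model up to a nonlinear scaling of each latent, and hence is rate-distortion optimal. Both derivations minimize an approximate loss separately at each point. However, the pointwise minimizers need not be the Jacobians of any map.

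Nakagawa et al. (2021, Section 6) noticed the obstruction given by Gauss's Theorema Egregium. They suggested that only fragments of a curved surface are captured when $\beta$ is small, and they expected the same in higher dimensions. This leaves three questions. What does curvature cost? How large are the fragments? Does VAE really share the fate of the isometric model?

We answer these questions for the exact objective, under the assumptions of Section 2.

1. We prove a quantitative Theorema Egregium for measurable maps, which are allowed to tear (Lemma 3).

2. For constant Gaussian latent noise, we derive the following.

   (a) **Cost of curvature:** with $n$ latents and an unrestricted prior, the least excess loss on non-flat data has exact order $\beta^{2/5}E|\mathrm{Rm}|^{2/5}$ (Theorem 1).

   (b) **Role of extra latents:** with a factorized prior, no fixed number of latents removes the lower bound, even if a Nash embedding fits in the latent space (Theorem 1).

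   (c) **Size of fragments:** in either case, models with excess $O(\beta^{2/5})$ are torn at the scale $\beta^{1/10}$ where the curvature is nonzero (Theorem 2).

3. We show that the vanilla VAE beats the exponent $2/5$ in every dimension (Theorem 3). On non-flat data, its optimal posterior therefore keeps a squared Hellinger distance of order at least $\beta^{2/5}$ from every rescaled isometric posterior (Proposition 1).

We do not determine the exact exponent of VAE.

## 2 Variational autoencoder

Let $M\subset\mathbb R^m$ be a compact smooth manifold without boundary, of dimension $n\ge2$. The loss $D:M\times\mathbb R^m\to[0,\infty]$ is measurable, bounded on $M\times M$, and bounded below by a positive multiple of $\min(1,|w-x|^2)$. Uniformly for $w$ near $x$, we assume

$$D(x,w)=(w-x)^\top G_x(w-x)+O(|w-x|^3),$$

where $G_x$ is smooth and positive definite. The square error is an example. So is the binary cross-entropy minus its minimum, when $M\subset(0,1)^m$.

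The restriction of $G_x$ to $M$ is a Riemannian metric $g$, with distance $d$, volume $dx$, and curvature tensor $\mathrm{Rm}$. The data have a smooth positive density $p$ with respect to $dx$. Expectations over $x$ are taken under $p$.

An autoencoder consists of posteriors $q_x$ on $\mathbb R^k$, a prior $\nu$, and a decoder $f:\mathbb R^k\to\mathbb R^m$. All maps are only required to be measurable, and $k\ge n$ is fixed. The objective and its **excess** are

$$\mathcal L=E\big[E_{z\sim q_x}D(x,f(z))+\beta\,\mathrm{KL}(q_x\|\nu)\big],\qquad
\Delta=\frac{\mathcal L}{\beta}+E\log p+\frac n2\log(\pi\beta).$$

The **vanilla VAE** has $\nu=\mathcal N(0,I_k)$ and $q_x=\mathcal N(\mu(x),\mathrm{diag}\,\sigma(x)^2)$. Its infimal excess is denoted by $\Delta_{\rm VAE}$.

We put $\varepsilon=\sqrt{\beta/2}$ and $L=\log(1/\varepsilon)$, and always take $\beta$ small. Constants in $\lesssim$ and $\gtrsim$ depend only on $n$ and $k$. Constants $C_*$ and those in $O(\cdot)$ may also depend on $(M,p,D)$. Define

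$$\Gamma(x,w)=(\pi\beta)^{-n/2}e^{-D(x,w)/\beta},\qquad N(w)=\int_M\Gamma(x,w)\,dx,$$

$$P_x(dz)=\frac{\Gamma(x,f(z))}{p(x)}\,\nu(dz),\qquad P'_x(dz)=\frac{P_x(dz)}{N(f(z))},$$

with $0/0=0$. For the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, set

$$\delta(x)^2=H^2(q_x,P_x)+H^2(q_x,P'_x)+\varepsilon .$$

**Lemma 1. Meaning of the excess:**
Every autoencoder satisfies $E\delta^2\le2\Delta+C_*\varepsilon$. The infimum of $\Delta$ over all encoders, priors, decoders and latent dimensions is $O(\varepsilon)$.

**Proof:** See Appendix A.1.

The unrestricted infimum of $\mathcal L$ is the rate-distortion Lagrangian. Thus $\Delta$ measures the distance from the rate-distortion bound in nats, up to $O(\beta^{1/2})$.

## 3 Isometric embedding

We call an autoencoder **isometric** if $q_x=\mathcal N(y(x),\varepsilon^2I_k)$ for some $y:M\to\mathbb R^k$. The name refers only to the noise model; no geometric property of $y$ is assumed. Any other constant diagonal variance reduces to this one by rescaling. We optimize over $y$, $f$ and $\nu$ in two classes:

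- **Class I:** $k=n$, and $\nu$ is arbitrary.
- **Class II:** $k\ge n$, and $\nu$ is a product measure.

Their infimal excesses are $\Delta_{\rm I}$ and $\Delta_{\rm II}$. Class II contains the exact version of the picture of Nakagawa et al. (2021, Figure 1). In that picture, increasing maps $T_j$ send the coordinates of $\mathcal N(y(x),\varepsilon^2I_k)$ to latents with a standard Gaussian prior. Undoing these maps leaves $\mathcal L$ unchanged and gives a product prior.

The **isometry defect** $e$ of $y$ is defined by

$$e(c)^2=\inf_A\ \operatorname*{avg}_{u\in T_cM,\ |u|\le10\sqrt n}\ \min\big(1,\ |\varepsilon^{-1}y(\exp_c\varepsilon u)-A(u)|^2\big).$$

Here $A$ ranges over the affine isometric maps $T_cM\to\mathbb R^k$ whose range is parallel to a coordinate $n$-plane. The last condition is void for $k=n$. The function $e$ is upper semicontinuous.

Let $c_0,c_1>0$ be the constants of Lemma 3 below. The **torn set** is $\mathcal T=\{e>c_0\}$. A ball $B$ of radius $\ell$ is **fragmented** if

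$$\mathrm{vol}(\mathcal T\cap B)\ge c_1\varepsilon\ell^{n-1}.$$

Up to a constant, this is the volume of a cut across $B$ thickened to the noise scale.

## 4 Understanding the cost of curvature

This section first explains the exponents. We then derive the law for isometric autoencoders, and finally show how VAE avoids it.

### 4.1 Balancing strain and tears

Flattening a cell of diameter $\ell$ produces a strain of size $|\mathrm{Rm}|\ell^2$, which costs its square. A fraction $\varepsilon/\ell$ of the cell lies within the noise scale of its boundary. This suggests the excess

$$|\mathrm{Rm}|^2\ell^4+\varepsilon/\ell,$$

whose minimum has order $\varepsilon^{4/5}|\mathrm{Rm}|^{2/5}$. The difficulty is to exclude every better arrangement of tears, for encoders with no regularity.

VAE has one more resource. Its variances absorb the diagonal part of the strain. We will use oscillations whose first-order effect is diagonal and whose second-order effect cancels the off-diagonal strain.

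### 4.2 Theoretical derivation of the $\beta^{2/5}$ law

Put $\mathcal K=E|\mathrm{Rm}|^{2/5}$. The law follows from three lemmas.

**Lemma 2. The loss controls the isometry defect:**
In Classes I and II, $Ee^2\lesssim E\delta^2$.

**Proof:** Appendix A.2 gives the proof. On a block of size $\varepsilon$, the posteriors are close to an exponential family, which forces $y$ to be nearly an affine isometry. A product prior then forces its range to be nearly a coordinate plane.

**Lemma 3. Theorema Egregium with tears:**
There are $c_0,c_1,c_2>0$ depending only on $n,k$, and $\ell_*>0$ depending also on $(M,g)$, with the following property. Let $y$ be measurable and $\varepsilon^{1/4}\le\ell\le\ell_*$. If $B=B(x_0,\ell)$ is not fragmented, then

$$\Big(\operatorname*{avg}_Be^2\Big)^{1/2}\ge c_2|\mathrm{Rm}(x_0)|\ell^2-C_*\ell^3 .$$

**Proof:** Appendix A.3 gives the proof. We replace $y$ by a smooth map into $\mathbb R^n$ away from the tears. Most straight segments in the data miss the tears, and so do most lifts of straight latent segments. These two facts compare distances in both directions. A configuration of $n+2$ points then detects the curvature.

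**Lemma 4. Piecewise normal coordinates:**
$\limsup_{\beta\to0}\beta^{-2/5}\Delta_{\rm I}\lesssim\mathcal K$.

**Proof:** See Appendix A.4.

**Theorem 1. Cost of curvature:**
Under the assumptions of Section 2,

$$\mathcal K\lesssim\liminf_{\beta\to0}\frac{\Delta_{\rm I}}{\beta^{2/5}}\le\limsup_{\beta\to0}\frac{\Delta_{\rm I}}{\beta^{2/5}}\lesssim\mathcal K,
\qquad
\liminf_{\beta\to0}\frac{\Delta_{\rm II}}{\beta^{2/5}}\gtrsim\mathcal K .$$

The constants depend only on $n$ for Class I, and on $n,k$ for Class II.

**Proof:** Fix $\kappa>0$. For $x_0$ with $|\mathrm{Rm}(x_0)|\ge\kappa$, put $\ell(x_0)=(\varepsilon/|\mathrm{Rm}(x_0)|^2)^{1/5}$ and $B=B(x_0,\ell(x_0))$.

If $B$ is fragmented, then $\operatorname{avg}_Be^2\gtrsim\varepsilon/\ell(x_0)$. Otherwise Lemma 3 applies. In both cases, for small $\beta$,

$$\operatorname*{avg}_Be^2\gtrsim\varepsilon^{4/5}|\mathrm{Rm}(x_0)|^{2/5}.$$

Integrate against $p(x_0)\,dx_0$. Both $p$ and $\ell(\cdot)$ vary by a factor $1+o(1)$ on each ball. By Fubini's theorem, the integral of the left side is therefore $\lesssim Ee^2$. Letting $\beta\to0$ and then $\kappa\to0$ gives

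$$\liminf_{\beta\to0}\ \beta^{-2/5}\inf_yEe^2\gtrsim\mathcal K. \tag{1}$$

Lemmas 1 and 2 give the lower bounds, since $\varepsilon=o(\beta^{2/5})$. Lemma 4 is the upper bound. ∎

**Theorem 2. Size of the fragments:**
Consider a family in Class I or II with $\Delta\le A\beta^{2/5}$ for a constant $A$. Fix $s,\kappa>0$, let $X\sim p$, and put $B=B(X,s\beta^{1/10})$. Then

$$\limsup_{\beta\to0}\Pr(B\text{ is fragmented})\lesssim As,$$

$$\limsup_{\beta\to0}\Pr\big(|\mathrm{Rm}(X)|\ge\kappa,\ B\text{ is not fragmented}\big)\lesssim\frac{A}{\kappa^2s^4}.$$

**Proof:** Lemmas 1 and 2 and Fubini's theorem give $E\operatorname{avg}_Be^2\lesssim(A+o(1))\beta^{2/5}$. On the first event, the average is $\gtrsim\beta^{2/5}/s$. On the second, Lemma 3 shows that it is $\gtrsim\kappa^2s^4\beta^{2/5}$. Apply Markov's inequality. ∎

Thus most balls much smaller than $\beta^{1/10}$ are not fragmented, while most curved balls much larger than $\beta^{1/10}$ are. This proves the fragmentation picture for isometric autoencoders in every dimension.

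**Remark 1:** The prior in Lemma 4 is not factorized. For Class II we prove only the lower bound.

### 4.3 Improvement by the vanilla VAE

We first reduce the construction of a VAE to the construction of charts.

An **atlas of scale $\ell$** is a partition of $M$, up to null sets, into $O(\ell^{-n})$ cells $F(U)$. Here $U\subset\mathbb R^n$ and $F$ is a smooth embedding defined near $\overline U$. Write $\hat g=F^*g$, and let $\rho$ be the density of $p\,dx$ in this chart. We require the following, uniformly over the cells:

- $U$ has diameter $O(\ell)$. For $t\le\ell$, the $t$-neighborhood of $\partial U$ has volume $O(t\ell^{n-1})$.
- $\hat g$ and $\hat g^{-1}$ are $O(1)$, $|D^2F|=O(\ell^{-3})$, and $|D^3F|=O(\ell^{-6})$.
- A product function $\rho_0=\prod_j\rho_j(x_j)$ is given, with each $\log\rho_j$ bounded in $C^2$.

The **error** of the atlas is

$$\mathcal E=\sum_{\rm cells}\int_U\Big(\sum_{i\ne j}\hat g_{ij}^2+\log^2\frac\rho{\rho_0}\Big).$$

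**Lemma 5. From charts to a VAE:**
An atlas of scale $\ell\in[\varepsilon^{1/5},1]$ gives

$$\Delta_{\rm VAE}\le C_*\big(\mathcal E+\varepsilon L^4/\ell+\varepsilon^2\ell^{-6}\big).$$

**Proof:** Appendix A.5 gives the proof. The cells are divided into cubes, and each cube is sent coordinatewise to a slab of the Gaussian latent space.

**Lemma 6. Exact charts on surfaces:**
If $n=2$, there is an atlas of scale $1$ with $\mathcal E=0$.

**Proof:** See Appendix A.6.

**Lemma 7. Oscillating charts in every dimension:**
There is $b=b(n)>0$ such that, for all small $\ell$, there is an atlas of scale $\ell$ with $\mathcal E=O(\ell^{4+2b})$.

**Proof:** Appendix A.7 gives the proof. We first concentrate the different off-diagonal entries of the metric on disjoint thin sets. We then cancel each entry by a rapidly alternating shear.

**Theorem 3. Convergence rate of VAE:**
There is $\alpha_n>0$, depending only on $n$, such that under the assumptions of Section 2 and for every $k\ge n$,

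$$\Delta_{\rm VAE}=O(\beta^{2/5+\alpha_n}).$$

If $n=2$, then $\Delta_{\rm VAE}=O(\beta^{1/2}\log^4(1/\beta))$. In particular, if $\mathrm{Rm}\not\equiv0$, then $\Delta_{\rm VAE}<\min(\Delta_{\rm I},\Delta_{\rm II})$ for all small $\beta$.

**Proof:** Apply Lemmas 5 and 7 with $\varepsilon=\ell^{5+2b}$. This gives

$$\Delta_{\rm VAE}=O(\ell^{4+2b}L^4)=O\big(\beta^{(2+b)/(5+2b)}L^4\big),$$

and $(2+b)/(5+2b)>2/5$. For $n=2$, use Lemma 6 instead. The last claim follows from Theorem 1. ∎

The next result shows that no choice of scaling functions closes this gap.

**Proposition 1. Accuracy limit of the implicit isometric embedding:**
Consider vanilla VAEs with $\Delta=o(\beta^{2/5})$, for example those with $\Delta\le\Delta_{\rm VAE}+\beta$. Then

$$\liminf_{\beta\to0}\ \beta^{-2/5}\inf_{y,T}\ E\,H^2\big(q_x,\ T_\#\mathcal N(y(x),\varepsilon^2I_k)\big)\gtrsim\mathcal K .$$

The infimum is over measurable $y$ and all $T=(T_1,\dots,T_k)$ whose components are increasing bijections of $\mathbb R$.

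**Proof:** Consider the Class II model with encoder $y$, decoder $f\circ T$, and prior $T^{-1}_\#\mathcal N(0,I_k)$. Let $\delta'$ be its function $\delta$. The Hellinger distance is invariant under $T$, so

$$\delta'(x)^2\lesssim\delta(x)^2+H^2\big(q_x,T_\#\mathcal N(y(x),\varepsilon^2I_k)\big).$$

Lemma 1 gives $E\delta^2=o(\beta^{2/5})$. Lemma 2 and (1) bound $E\delta'^2$ from below. ∎

**Remark 2:** Proposition 1 does not contradict a pointwise isometry to leading order. It shows that, on curved data, a single isometric embedding describes the optimal VAE with an error much larger than the excess of the VAE itself.

## 5 Relation with previous studies

First, the leading term of the rate-distortion function for locally quadratic losses is due to Linder & Zamir (1999). Linder et al. (1999) showed that an optimal compander must be an isometry for the metric of the loss. Theorem 1 quantifies the loss when no such map exists, in the Gaussian-noise analogue of the learned transform coders of Ballé et al. (2017) and Kato et al. (2020). It does not cover uniform noise or rounding.

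Next, Dai & Wipf (2019) studied optimal VAEs as the decoder variance vanishes, and Alemi et al. (2018) placed VAE in the rate-distortion plane. Allen (2024) characterized disentanglement by an orthogonal Jacobian whose $j$-th singular value depends only on the $j$-th latent. This is the rescaled isometry considered here. To our knowledge, these and related works give neither a curvature-dependent rate nor a separation between VAE and isometric autoencoders.

The geometric part is closest to non-Euclidean elasticity. Maor & Shachar (2019) proved that a small ball without cracks has mean elastic energy of order $|\mathrm{Rm}|^2\ell^4$. The balance of this term against a boundary term is used for crystalline domains on spheres (Schneider & Gompper, 2005). Segments that miss a small crack are a tool of Chambolle et al. (2016) in linearized elasticity. Lemma 3 treats nonlinear measurable maps by also lifting latent segments.

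Finally, curvature can obstruct orthogonal coordinates when $n\ge4$ (Gauduchon & Moroianu, 2020), so Lemma 6 does not extend to all dimensions. Lemma 7 combines three known ideas: the quadratic effect of oscillations (Nash, 1954), twinning (Ball & James, 1987), and concentration on small sets (Alberti, 1991).

## 6 Conclusion

For smooth positive densities on closed non-flat manifolds, curvature costs an autoencoder with constant Gaussian noise at least order $\beta^{2/5}$, provided it has $n$ latents or a factorized prior. This order is attained with $n$ latents and a general prior, and the fragments then have size $\beta^{1/10}$. The vanilla VAE achieves a strictly larger exponent in every dimension. Its input-dependent variances therefore do more than rescale an isometric embedding to fit the prior.

These results concern population objectives over unrestricted maps, and make no claim about training. The exact exponent of VAE and a matching upper bound for Class II remain open.

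## References

- Alberti, G. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.
- Alemi, A., Poole, B., Fischer, I., Dillon, J., Saurous, R., Murphy, K. Fixing a broken ELBO. *ICML*, 2018.
- Allen, C. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559, 2024.
- Ball, J., James, R. Fine phase mixtures as minimizers of energy. *Arch. Ration. Mech. Anal.* 100, 1987.
- Ballé, J., Laparra, V., Simoncelli, E. End-to-end optimized image compression. *ICLR*, 2017.
- Chambolle, A., Conti, S., Francfort, G. Korn–Poincaré inequalities for functions with a small jump set. *Indiana Univ. Math. J.* 65, 2016.
- Dai, B., Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- Gauduchon, P., Moroianu, A. Non-existence of orthogonal coordinates on the complex and quaternionic projective spaces. *J. Geom. Phys.*, 2020.
- Higgins, I., et al. $\beta$-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.
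- Kato, K., Zhou, J., Sasaki, T., Nakagawa, A. Rate-distortion optimization guided autoencoder for isometric embedding in Euclidean latent space. *ICML*, 2020.
- Kato, T. The Cauchy problem for quasi-linear symmetric hyperbolic systems. *Arch. Ration. Mech. Anal.* 58, 1975.
- Kingma, D., Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.
- Linder, T., Zamir, R. High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inf. Theory* 45, 1999.
- Linder, T., Zamir, R., Zeger, K. High-resolution source coding for non-difference distortion measures: multidimensional companding. *IEEE Trans. Inf. Theory* 45, 1999.
- Maor, C., Shachar, A. On the role of curvature in the elastic energy of non-Euclidean thin bodies. *J. Elasticity*, 2019.
- Nakagawa, A., Kato, K., Suzuki, T. Quantitative understanding of VAE as a non-linearly scaled isometric embedding. *ICML*, 2021.
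- Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.
- Reizinger, P., et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- Rolínek, M., Zietlow, D., Martius, G. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- Schneider, S., Gompper, G. Shapes of crystalline domains on spherical fluid vesicles. *Europhys. Lett.* 70, 2005.

## A Derivations and proofs

### A.1 Proof of Lemma 1: Meaning of the excess

Extend $G$ smoothly to a neighborhood of $M$. For $w$ near $M$, let $\bar w\in M$ be the nearest point in the norm of $G_w$, and let $a$ be its distance from $w$. If $x=\exp_{\bar w}v$, then $x-w=(\bar w-w)+v+O(|v|^2)$, and the first two terms are $G_w$-orthogonal. Hence

$$D(x,w)=a^2+|v|^2+O(a^3+|v|^3)$$

when $a+|v|$ is below a small constant. In all other cases $D$ is bounded below by a positive constant.

The term $a^2$ absorbs $O(a^3)$, so Gaussian integration gives

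$$N(w)\le1+O(\varepsilon)\qquad\text{for all }w\in\mathbb R^m. \tag{2}$$

If $a=O(\varepsilon L)$, it also gives $N(w)=e^{-a^2/\beta}(1+O(\varepsilon L^3))$. Therefore

$$\frac{\Gamma(x,w)}{N(w)}=(\pi\beta)^{-n/2}e^{-d(x,\bar w)^2/\beta}\big(1+O(\varepsilon L^3)\big)\quad\text{if }|x-w|=O(\varepsilon L). \tag{3}$$

Let $Q,P,P'$ be the joint measures obtained from $q_x,P_x,P_x'$ and $p\,dx$. By definition, $\Delta=\int\log(dQ/dP)\,dQ$. By (2), $P$ has mass at most $1+O(\varepsilon)$ and $\int\log(dQ/dP')\,dQ\le\Delta+O(\varepsilon)$. The mass of $P'$ is at most $1$. The inequality

$$s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$$

now bounds both $H^2(Q,P)$ and $H^2(Q,P')$ by $\Delta+O(\varepsilon)$. This proves the first claim and shows that $\Delta\ge-C_*\varepsilon$.

Conversely, take $z\in M$, $f(z)=z$, $\nu=p\,dz$, and $q_x\propto\Gamma(x,z)\,dz$. The normalizing constant is $1+O(\varepsilon)$. Hence $\Delta=E[\log p(x)-\log p(z)]+O(\varepsilon)=O(\varepsilon)$. ∎

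### A.2 Proof of Lemma 2: Local rigidity of the encoder

Fix $c\in M$ and write $x=\exp_c(\varepsilon u)$ with $|u|\le10\sqrt n$. Let $\delta_c$ be the root mean square of $\delta$ over these $u$. It suffices to prove $e(c)\lesssim\delta_c$ and integrate over $c$. Since $e\le1$, we may assume that $\delta_c$ is small. Divide latent coordinates by $\varepsilon$, so that $q_u=\mathcal N(y(u),I_k)$.

**Comparison with an exponential family:**
Let $Z_c=\{z:|f(z)-c|\le\varepsilon L\}$. On $Z_c$, put $\tau(z)=\varepsilon^{-1}\exp_c^{-1}\overline{f(z)}$. The lower bound on $D$ gives $P_x(\mathbb R^k\setminus Z_c)\le\varepsilon$, and thus $q_u(\mathbb R^k\setminus Z_c)\lesssim\delta(u)^2$.

By (3), $P_x'$ agrees on $Z_c$, up to a factor $1+O(\varepsilon L^3)$, with

$$\hat P_u(dz)=\mathrm{const}\cdot1_{Z_c}(z)\,e^{-|u-\tau(z)|^2/2}\,\nu(dz),$$

where the constant does not depend on $u$. Since $\delta\ge\varepsilon^{1/2}$, we obtain $H(q_u,\hat P_u)\lesssim\delta(u)$.

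For $\bar u=(u+u')/2$, we have the exact identities

$$\int\sqrt{dq_u\,dq_{u'}}=e^{-|y(u)-y(u')|^2/8},\qquad\int\sqrt{d\hat P_u\,d\hat P_{u'}}=e^{-|u-u'|^2/8}\,\hat P_{\bar u}(\mathbb R^k).$$

It follows that, whenever the right side below is smaller than a constant depending on $n$,

$$\big||y(u)-y(u')|^2-|u-u'|^2\big|\lesssim\delta(u)+\delta(u')+\delta(\bar u). \tag{4}$$

**Affine approximation:**
By Markov's inequality, choose $u_0,\dots,u_n$ within $1/(10n)$ of $0,\mathbf e_1,\dots,\mathbf e_n$, such that $\delta\lesssim\delta_c$ at these points and at their pairwise midpoints. Translate so that $y(u_0)=0$. Define the $k\times n$ matrix $B$ by $B(u_i-u_0)=y(u_i)$. Polarization in (4) gives

$$|B^\top B-I|\lesssim\delta_c. \tag{5}$$

For functions on $\Omega=[-1,1]^k$, put $\|\phi\|_0=(\operatorname{avg}_\Omega\min(1,|\phi|^2))^{1/2}$. This quantity satisfies the triangle inequality. By compactness and scaling, a polynomial of degree at most two with small $\|\phi\|_0$ has coefficients $\lesssim\|\phi\|_0$.

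Let $\nu(z)$ denote the density of the absolutely continuous part of the prior. The log-ratio of the densities of $q_u$ and $\hat P_u$ is

$$r_u(z)=-\tfrac12|z-y(u)|^2+\tfrac12|u-\tau(z)|^2-\log\nu(z)+\mathrm{const}. \tag{6}$$

It equals $+\infty$ where the second density vanishes. If $|y(u)|\lesssim1$, then $q_u\gtrsim1$ on $\Omega$, so $\|r_u\|_0\lesssim\delta(u)$. In particular, the set where $r_u$ is infinite has measure $\lesssim\delta_c^2$ in $\Omega$, and it does not affect the estimates below. Outside this set,

$$r_u-r_{u_0}=y(u)\cdot z-(u-u_0)\cdot\tau(z)+\tfrac12\big(|u|^2-|u_0|^2-|y(u)|^2\big). \tag{7}$$

Applying (7) to $u_1,\dots,u_n$ gives a bounded vector $\tau_0$ with

$$\|\tau-B^\top z-\tau_0\|_0\lesssim\delta_c. \tag{8}$$

Except for a fraction $\lesssim\delta_c^2$ of the points $u$, both $\delta(u)$ and $\delta((u+u_0)/2)$ are small. For such $u$, (4) gives $|y(u)|\lesssim1$. Substituting (8) into (7) and reading off the coefficient of $z$, we obtain

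$$|y(u)-B(u-u_0)|\lesssim\delta(u)+\delta_c. \tag{9}$$

For $k=n$, (5) and (9) prove the claim.

**Product priors:**
By (6) and (8), $\log\nu(z)$ is within $\lesssim\delta_c$, in $\|\cdot\|_0$, of a quadratic polynomial with Hessian $BB^\top-I$. Also, $\log\nu$ is a sum of functions of one variable.

Take independent uniform $z,z'\in\Omega$ and $i\ne j$. Form the alternating sum over the four points obtained from $z$ by optionally replacing $z_i$ by $z_i'$ and $z_j$ by $z_j'$. Each point is uniform on $\Omega$. The sum annihilates $\log\nu$, and the polynomial contributes $(BB^\top)_{ij}(z_i-z_i')(z_j-z_j')$. Hence $|(BB^\top)_{ij}|\lesssim\delta_c$.

By (5), $BB^\top$ is within $\lesssim\delta_c$ of a projection of rank $n$. Being nearly diagonal, it is within $\lesssim\delta_c$ of a coordinate projection $\Pi$ of rank $n$. Then

$$|(I-\Pi)B|\lesssim|(I-\Pi)BB^\top B|+\delta_c\lesssim\delta_c.$$

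Thus $B$ is within $\lesssim\delta_c$ of an isometry onto a coordinate plane, and (9) finishes the proof. ∎

### A.3 Proof of Lemma 3: Theorema Egregium with tears

Rename the radius as $10\ell$, so that $\varepsilon\le\ell^3$, and use normal coordinates at $x_0$. Let $\bar e$ be the root mean square of $e$ on the ball. We will choose a small $\theta$ depending on $n,k$, and then choose $c_0,c_1$ small in terms of $\theta$.

**A smooth map away from the tears:**
Use a grid of cubes $K$ of side $\varepsilon$. Call $K$ bad if more than half of it lies in $\mathcal T$. In every other cube, choose $c_K\notin\mathcal T$ with $e(c_K)^2\le2\operatorname{avg}_Ke^2$.

Choose a map attaining the infimum in $e(c_K)$ up to $\varepsilon$. Undo the scaling and linearize $\exp_{c_K}^{-1}$ in our coordinates, which causes an error $O(\varepsilon^2)$. This gives an affine approximation $A_K$ of $y$ with $DA_K^\top DA_K=g(c_K)$.

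Suppose that the doubled cubes $2K$ and $2K'$ meet. Then $A_K$ and $A_{K'}$ approximate $y$ on a common ball of radius $\varepsilon$. By the polynomial estimate of Appendix A.2, on $2K$ we have

$$\varepsilon^{-1}|A_K-A_{K'}|+|DA_K-DA_{K'}|\lesssim e(c_K)+e(c_{K'})+C_*\varepsilon .$$

For small $c_0$, the two maps therefore use the same coordinate plane. Keep only the coordinates in that plane.

Let $W$ be the open ball $B(0,9\ell)$ with the closed doubled bad cubes removed. Take a smooth partition of unity $\phi_K$ supported in $2K$, with $|\nabla\phi_K|\lesssim1/\varepsilon$. Then $u=\sum_K\phi_KA_K$ is a smooth map from $W$ to $\mathbb R^n$. The preceding estimate gives

$$\omega:=|Du^\top Du-g|\lesssim c_0+C_*\varepsilon,\qquad\int_W\omega\lesssim\ell^n(\bar e+C_*\varepsilon). \tag{10}$$

We may thus assume $|Du^\top Du-I|\le\theta$ on $W$.

Let $S$ be the $10\sqrt n\,\varepsilon$-neighborhood of the bad cubes. Since the ball is not fragmented,

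$$|S|\lesssim c_1\varepsilon\ell^{n-1}. \tag{11}$$

**Upper bound for latent distances:**
Let $V=\{(x,v):|x|\le\ell,\ |v|\le3\ell\}$. If the segment from $x$ to $x'=x+v$ is not contained in $W$, then $x+j\varepsilon v/\ell\in S$ for some integer $0\le j\le\ell/\varepsilon$. By (11), this happens on a fraction $\lesssim c_1$ of $V$, which we make at most $\theta$.

For the remaining pairs, $|u(x')-u(x)|$ exceeds the $g$-length of the segment by $\lesssim\ell\int_0^1\omega(x+sv)\,ds$. By (10) and Markov's inequality, this error is $\lesssim\theta^{-1}\ell(\bar e+C_*\varepsilon)$ outside another fraction $\theta$.

**Lower bound for latent distances:**
For $(x,w)\in V$ with $x\in W$, let $X(s)$ solve

$$X'=Du(X)^{-1}w,\qquad X(0)=x.$$

Then $u(X(s))=u(x)+sw$. The speed is at most $(1+\theta)|w|$, so the curve stays in $B(0,5\ell)$ up to time $1$. For fixed $w$ and $s$, the map $x\mapsto X(s)$ is injective where it is defined. It preserves $|\det Du|\,dx$, which is comparable to Lebesgue measure.

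If $x\notin W$, then $x\in S$. If the solution does not exist up to time $1$, it approaches a doubled bad cube. It then lies in $S$ at some earlier time $j\varepsilon/\ell$. By (11) and the invariance of the measure, these cases form at most a fraction $\theta$ of $V$.

In the remaining cases put $x'=X(1)$. Comparing the length of the curve with $|w|$ gives

$$d(x,x')-|u(x')-u(x)|\lesssim\ell\int_0^1\omega(X(s))\,ds .$$

By invariance, (10), and Markov's inequality, the right side is $\lesssim\theta^{-1}\ell(\bar e+C_*\varepsilon)$ outside another fraction $\theta$.

The map $(x,w)\mapsto(x,x'-x)$ is injective, because $w=u(x')-u(x)$. Its Jacobian is $|\det Du(x')|^{-1}$, which differs from $1$ by $\lesssim\theta$. Also $|x'-x|\le(1+\theta)|w|$. Comparing volumes shows that the pairs just obtained cover all of $V$ except a fraction $\lesssim\theta$.

**Detecting curvature:**
Put $R(x,x')=\langle\mathrm{Rm}_{x_0}(x,x')x',x\rangle$. By the standard expansions in normal coordinates, both $d(x,x')^2$ and the squared $g$-length of the segment equal $|x-x'|^2-\frac13R(x,x')+O(\ell^5)$. Hence, except for a fraction $\lesssim\theta$ of the pairs in $B(0,\ell)^2$,

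$$\Big||u(x)-u(x')|^2-|x-x'|^2+\tfrac13R(x,x')\Big|\lesssim\theta^{-1}\big(\ell^2\bar e+C_*\ell^5\big). \tag{12}$$

Choose axes so that $|R(\mathbf e_1,\mathbf e_2)|\gtrsim|\mathrm{Rm}(x_0)|$. Consider the $n+2$ points

$$\tfrac\ell2\,(0,\ \mathbf e_1,\ \dots,\ \mathbf e_n,\ \mathbf e_1+\mathbf e_2).$$

Their affine dependence has coefficients $\lambda=(1,-1,-1,0,\dots,0,1)$. For these points, the sum $\sum_{i,j}\lambda_i\lambda_jR(\cdot,\cdot)$ equals $-2(\ell/2)^4R(\mathbf e_1,\mathbf e_2)$.

Perturb the points independently in balls of radius $a\ell$, with $a=a(n)$ small. The perturbed points $\xi_0,\dots,\xi_{n+1}$ have bounded coefficients $\lambda_i$ satisfying

$$\sum_i\lambda_i=0,\qquad\sum_i\lambda_i\xi_i=0,\qquad\Big|\sum_{i,j}\lambda_i\lambda_jR(\xi_i,\xi_j)\Big|\gtrsim|\mathrm{Rm}(x_0)|\ell^4 .$$

Now fix $\theta$ so small that, with positive probability, every pair satisfies (12). Take such points and put $u_i=u(\xi_i)$.

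We may assume that $\bar e$ is small, since otherwise the lemma is immediate. By (12), the Gram matrices of the vectors $u_i-u_0$ and $\xi_i-\xi_0$ differ by $\lesssim\ell^2(\bar e+C_*\ell^2)$. Thus $u_1-u_0,\dots,u_n-u_0$ form a well-conditioned basis of $\mathbb R^n$ of size $\ell$. The inner products of $\sum_i\lambda_iu_i$ with this basis are $\lesssim\ell^2(\bar e+C_*\ell^2)$. Therefore

$$\Big|\sum_i\lambda_iu_i\Big|\lesssim\ell(\bar e+C_*\ell^2).$$

Finally,

$$\sum_{i,j}\lambda_i\lambda_j|u_i-u_j|^2=-2\Big|\sum_i\lambda_iu_i\Big|^2,\qquad\sum_{i,j}\lambda_i\lambda_j|\xi_i-\xi_j|^2=0.$$

Summing the expression inside the absolute value in (12) with weights $\lambda_i\lambda_j$ now gives $|\mathrm{Rm}(x_0)|\ell^4\lesssim\ell^2\bar e+C_*\ell^5$. ∎

### A.4 Proof of Lemma 4: Construction of an isometric autoencoder

Fix $0<\kappa\le1$. Take a smooth triangulation so fine that $|\mathrm{Rm}|$ and $\log p$ vary by at most $\kappa$ on each simplex $S$. We also require $S$ to be straight in a chart whose metric is within a factor $2$ of the Euclidean metric. Put

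$$\kappa_S=\kappa+\max_S|\mathrm{Rm}|,\qquad\ell_S=(\varepsilon/\kappa_S^2)^{1/5}.$$

Cut $S$ along a grid of mesh $\ell_S$. The resulting cells are convex in that chart.

For each cell, use normal coordinates at one of its points, and let $U$ be its image. For $t\le\ell_S$, the $t$-neighborhood of $\partial U$ has volume $\lesssim t\ell_S^{n-1}$. Let $\varrho=p\sqrt{\det g}$ be the coordinate density on a ball of small fixed radius. Extend it to $\mathbb R^n$ so that $\log\varrho$ is bounded and Lipschitz, uniformly over the cells.

Translate the latent copies of the cells far apart. Encode a point by its translated normal coordinates. Decode by the exponential map on each translated ball, and by a fixed point of $M$ elsewhere. The prior density is $Z^{-1}$ times the sum of the translated functions

$$\varrho(z)\,e^{-\operatorname{dist}(z,U)/\varepsilon}.$$

Put $\Sigma=\sum_S\Pr(S)\,\varepsilon/\ell_S$. The boundary estimate gives $Z-1\lesssim\Sigma$.

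Consider a point with coordinates $y\in U$, and let $\xi$ be standard Gaussian. The expected distortion divided by $\beta$ is $\frac12\operatorname{tr}g(y)+O(\varepsilon)$. Also,

$$E_\xi\operatorname{dist}(y+\varepsilon\xi,U)/\varepsilon\lesssim e^{-\operatorname{dist}(y,\partial U)/\varepsilon},$$

and the mean of the right side over the data is $\lesssim\Sigma$. The KL term is at most

$$-\tfrac n2\log(2\pi e\varepsilon^2)-\log\varrho(y)+\log Z+E_\xi\operatorname{dist}(y+\varepsilon\xi,U)/\varepsilon+O(\varepsilon).$$

Consequently,

$$\Delta\lesssim E\big[\operatorname{tr}g-n-\log\det g\big]+\Sigma+C_*\varepsilon .$$

On the cells of $S$, the bracket is $\lesssim|g-I|^2\lesssim\kappa_S^2\ell_S^4$. Hence

$$\limsup_{\varepsilon\to0}\varepsilon^{-4/5}\Delta_{\rm I}\lesssim\sum_S\Pr(S)\,\kappa_S^{2/5}.$$

Let $\kappa\to0$. ∎

### A.5 Proof of Lemma 5: Construction of a VAE

We may take $k=n$, since further latents can be set to $\mu_j=0$, $\sigma_j=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The decoder will take values in $M$.

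**Cubes and slabs:**
In each $U$, take the maximal dyadic cubes $K\subset U$ of side at least $\varepsilon$. A maximal cube of side $s$ lies within $O(s)$ of $\partial U$, so each cell has $O((\ell/s)^{n-1})$ of them. The total boundary area of all cubes is therefore $O(L/\ell)$.

Call $x\in K$ regular if $r(x):=\operatorname{dist}(x,\partial K)\ge\varepsilon L^2$. All other points, including those not covered by a cube, have total mass

$$m_0=O(\varepsilon L^3/\ell).$$

Put $Z=(1-2\varepsilon)^{-1}\sum_K\int_K\rho_0$ and $m_K=Z^{-1}\int_K\rho_0$. Divide $[2\varepsilon,1]$ into intervals $[a_K,a_K+m_K]$. Let $V_j$ be the distribution function of the normalized $\rho_j$ on the $j$-th side of $K$. Define

$$T_1=\Phi^{-1}(a_K+m_KV_1(x_1)),\qquad T_j=\Phi^{-1}(V_j(x_j))\quad(j\ge2).$$

The maps $T$ send the interiors of the cubes onto disjoint slabs, and

$$\prod_j\varphi(T_j)\,T_j'=\rho_0/Z. \tag{13}$$

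On each slab, decode by $F\circ T^{-1}$. At a regular point, set

$$\mu=T(x),\qquad\sigma_j=\varepsilon T_j'(x_j)\big/\sqrt{\hat g_{jj}(x)} .$$

The Mills bound $\varphi(z)\gtrsim(1+|z|)\min(\Phi(z),1-\Phi(z))$ gives

$$(1+|\mu_j|)\,\sigma_j=O(\varepsilon/r). \tag{14}$$

**Distortion at regular points:**
The function $h_j(\xi)=T_j^{-1}(\mu_j+\sigma_j\xi)$ satisfies

$$h_j'(\xi)=\frac{\varepsilon}{\sqrt{\hat g_{jj}(x)}}\cdot\frac{\rho_j(x_j)}{\rho_j(h_j)}\cdot\frac{\varphi(\mu_j+\sigma_j\xi)}{\varphi(\mu_j)} .$$

For $|\xi|\le L$, (14) shows that $h_j'=O(\varepsilon)$. Thus $h_j$ remains inside the side of $K$. Differentiating again gives $h_j''=O(\varepsilon^2/r)$ and $h_j'''=O(\varepsilon^3/r^2)$.

Put $\Psi(\xi)=F(h_1(\xi_1),\dots,h_n(\xi_n))$ and $\Lambda=\ell^{-3}+1/r$. Then $|D^i\Psi|=O(\varepsilon^i\Lambda^{i-1})$ for $i=1,2,3$. Each column of $D\Psi(0)$ has length $\varepsilon$ in the metric of the loss.

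Expand the squared length of $\Psi(\xi)-\Psi(0)$. Its cubic term is odd and has mean zero. The event $|\xi|>L$ is negligible, because $D$ is bounded on $M\times M$. We obtain

$$E_\xi D\big(F(x),f(\mu+\sigma\xi)\big)/\beta=n/2+O(\varepsilon+\varepsilon^2\Lambda^2).$$

**Excess at regular points:**
The KL term is exactly

$$-\sum_j\log\big(\varphi(\mu_j)\sigma_j\big)-\tfrac n2\log(2\pi e)+\tfrac12|\sigma|^2.$$

By (13), (14), and $\rho=p\sqrt{\det\hat g}$, the integrand of $\Delta$ is

$$\log\frac\rho{\rho_0}+\log Z+\frac12\log\frac{\prod_j\hat g_{jj}}{\det\hat g}+O(\varepsilon+\varepsilon^2\Lambda^2).$$

The third term is $O(\sum_{i\ne j}\hat g_{ij}^2)$. The last term integrates to $O(\varepsilon L/\ell+\varepsilon^2\ell^{-6})$. Both $\rho$ and $\rho_0$ are bounded above and below. Using $\log Z\le Z-1$, the first two terms therefore contribute at most

$$\int_{\rm regular}\Big(\rho\log\frac\rho{\rho_0}-\rho+\rho_0\Big)+O(m_0+\varepsilon)=O(\mathcal E+m_0+\varepsilon).$$

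**The remaining points:**
Take an $\varepsilon$-net of $M$ with $O(\varepsilon^{-n})$ points. Divide the unused interval $\Phi^{-1}([\varepsilon,2\varepsilon])$ into equal subintervals, one for each net point. Their length is at least a constant times $\varepsilon^{n+1}$. Decode each corresponding slab to its net point, and decode all still unused latents to a fixed point of $M$.

For a non-regular point, let $\mu_1$ be the midpoint of the interval of its nearest net point, and let $\sigma_1=\varepsilon^{n+2}$. For $j\ge2$, let $\mu_j=0$ and $\sigma_j=1$. The distortion is $O(\beta)$ and the KL term is $O(L)$. These points add at most $O(m_0L)=O(\varepsilon L^4/\ell)$ to the excess. ∎

### A.6 Proof of Lemma 6: Orthogonal measure-preserving charts on surfaces

Use isothermal coordinates centered at a given point, and let $\varrho$ be the density of $p\,dx$ in these coordinates. Let $J$ be the rotation by $\pi/2$, and put

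$$Y(F,P)=\frac{JP}{\varrho(F)|P|^2}.$$

A solution of $\partial_2F=Y(F,\partial_1F)$ has orthogonal columns and satisfies $\varrho(F)\det DF=1$. To find one, consider the system

$$\partial_2F=Y(F,P),\qquad\partial_2P=Y_P\,\partial_1P+Y_FP,$$

with $F=(x_1,0)$ and $P=(1,0)$ on $x_2=0$. The matrix

$$Y_P=\frac{J\,(I-2PP^\top/|P|^2)}{\varrho(F)|P|^2}$$

is symmetric. We use the standard theorem that a quasilinear symmetric hyperbolic system with smooth coefficients and smooth initial data has a smooth solution near each point of the initial line (T. Kato, 1975).

The difference $\partial_1F-P$ vanishes initially and solves $\partial_2(\partial_1F-P)=Y_F(\partial_1F-P)$. It is therefore zero. This gives a chart with $\hat g_{12}=0$ and $\rho=1$ near every point. A fixed triangulation subordinate to finitely many such charts is the required atlas, with $\rho_0=1$. ∎

### A.7 Proof of Lemma 7: Cancellation of the off-diagonal strain

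Cut a fixed triangulation by grids of mesh $\ell$, as in Appendix A.4. In each cell, choose normal coordinates $y$ in which the Hessian of $\log\varrho$ at the origin is diagonal. Let $\log\rho_0$ be the second-order Taylor polynomial of $\log\varrho$. Then $\rho_0$ is a product, and $\log(\varrho/\rho_0)=O(\ell^3)$ on the cell.

Write $y=\ell x$ and $t=\ell^2$. On a fixed ball containing the rescaled cell well inside it,

$$g(\ell x)=I+tS(x)+O(t^{3/2}),$$

where the entries of $S$ are quadratic polynomials with bounded coefficients.

Let $\eta>0$ be small. A quantity is called *tame* if it is $O(\eta^{-C})$ with an exponent $C$ depending only on $n$. All auxiliary functions below can be chosen with tame $C^3$ norms.

**Step 1: Concentration on disjoint sets.**
Enumerate the triples $r=(i,j,s)$ with $i<j$ and $s=\pm1$. Let $a_r$ be $\sqrt{(sS_{ij})_+}$ multiplied by a smooth cutoff that is $0$ where $sS_{ij}\le\eta/2$ and $1$ where $sS_{ij}\ge\eta$. Then

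$$S_{ij}=\sum_{s=\pm1}s\,a_{(i,j,s)}^2+O(\eta).$$

Choose smooth functions $\vartheta,\chi,\Theta$ of period $1$ as follows:

- $\vartheta$ is supported in $[0,\eta^2]+\mathbb Z$, with $\int_0^1\vartheta^2=1$ and $\vartheta=O(1/\eta)$.
- $0\le\chi\le1$, with $\chi=0$ on the support of $\vartheta$ and $\chi=1$ outside $[-\eta^2,2\eta^2]+\mathbb Z$.
- $\Theta'=\vartheta^2-1$ and $|\Theta|\le1$.

Recursively define

$$b_r=a_r\prod_{r'<r}\chi(\Lambda_{r'}x_{i(r')}),\qquad\Lambda_r=\frac{1+\|\nabla(b_r^2)\|_\infty}{\eta},\qquad A_r=b_r\,\vartheta(\Lambda_rx_{i(r)}).$$

There are only $n(n-1)$ steps, so all frequencies are tame. By construction, $A_rA_{r'}=0$ for $r\ne r'$, and $A_r=O(1/\eta)$. The bounded functions $a_r$ and $b_r$ differ only on a set of measure $O(\eta^2)$. Put

$$w=\sum_{r=(i,j,s)}s\,b_r^2\,\Lambda_r^{-1}\,\Theta(\Lambda_rx_i)\,\mathbf e_j .$$

Then $w=O(1)$, and uniformly

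$$Dw=\sum_rs\,(A_r^2-b_r^2)\,\mathbf e_j\mathbf e_i^\top+O(\eta).$$

In particular, $\operatorname{div}w=O(\eta)$ uniformly. For $i<j$,

$$\Big\|(S+Dw+Dw^\top)_{ij}-\sum_{s=\pm1}s\,A_{(i,j,s)}^2\Big\|_{L^2}=O(\eta). \tag{15}$$

**Step 2: Alternating shears.**
For $r=(i,j,s)$, put

$$\xi_r=\mathbf e_i-s\mathbf e_j,\qquad\zeta_r=(\mathbf e_i+s\mathbf e_j)/\sqrt2 .$$

Then $|\zeta_r|=1$ and $\zeta_r\cdot\xi_r=0$. The matrix $\zeta_r\xi_r^\top+\xi_r\zeta_r^\top$ is diagonal. The only nonzero off-diagonal entries of $\xi_r\xi_r^\top$ are the $(i,j)$ and $(j,i)$ entries, which equal $-s$.

Let $\psi$ be smooth of period $1$, with $|\psi|,|\psi'|\le1$ and $|\psi'|=1$ outside a set of measure $\eta^6$ per period. Define

$$\Xi(x)=x+t\,w(x)+t^{3/2}\sum_rA_r(x)\,\psi(\xi_r\cdot x/t)\,\zeta_r .$$

Write $\psi'_r=\psi'(\xi_r\cdot x/t)$ and $X=\sum_rA_r\psi_r'\,\zeta_r\xi_r^\top$. Then

$$D\Xi=I+t^{1/2}X+t\,Dw+t^{3/2}\cdot(\text{tame}).$$

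Since $A_rA_{r'}=0$ for $r\neq r'$, we have $X^2=0$ and $X^\top X=\sum_rA_r^2\psi_r'^2\,\xi_r\xi_r^\top$.

Now put $\eta=\ell^b$. Choose $b=b(n)>0$ so small that each of the finitely many tame quantities in this proof is $O(\eta/\ell)$. Then $D\Xi=I+O(\eta)$ and $\Xi=\mathrm{id}+O(t)$. Thus $\Xi$ is a uniformly bi-Lipschitz diffeomorphism onto a set containing the rescaled cell.

Use the chart $F(y)=\exp(\ell\,\Xi(y/\ell))$, and let $U$ be the preimage of the cell. The boundary estimate passes to $U$. Moreover,

$$|D^2F|\le\ell^{-2}\cdot(\text{tame})=O(\ell^{-3}),\qquad|D^3F|\le\ell^{-5}\cdot(\text{tame})=O(\ell^{-6}).$$

These charts therefore form an atlas of scale $\ell$.

**Step 3: The error.**
The metric in the new chart is

$$\hat g=I+t^{1/2}(X+X^\top)+t\,(S+Dw+Dw^\top+X^\top X)+O(\eta t).$$

The term $X+X^\top$ is diagonal. By (15), up to $O(\eta t)$ in $L^2$, the entry $\hat g_{ij}$ with $i<j$ equals

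$$t\sum_{s=\pm1}s\,A_{(i,j,s)}^2\big(1-\psi_{(i,j,s)}'^2\big).$$

The sum is $O(\eta^{-2})$ and is supported on a set of measure $O(\eta^6)$. Hence $\|\hat g_{ij}\|_{L^2}=O(\eta t)$ in the rescaled ball.

Since $X^2=0$, we have $\det(I+t^{1/2}X)=1$. It follows that

$$\det D\Xi=1+t\operatorname{div}w+O(\eta t)=1+O(\eta t).$$

The new density is $\rho(\ell x)=\varrho(\ell\,\Xi(x))\det D\Xi(x)$. Therefore $\log(\rho/\rho_0)=O(\ell^3+\eta t)=O(\eta t)$.

Scaling back and summing over the $O(\ell^{-n})$ cells gives $\mathcal E=O(\eta^2t^2)=O(\ell^{4+2b})$. ∎
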